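\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\KL}[2]{\mathrm{KL}({#1}\|{#2})}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\pb}{p_{\mathrm{alg}}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\El}{E_{\mathrm{learn}}}
\newcommand{\bigO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Reverse Error Bounds for Few-Step Diffusions\\ with Factorized Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
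\maketitle

\begin{abstract}
Diffusion models for discrete data update many tokens per call to the denoiser, treating them as independent. The known distribution-free guarantees for this approximation bound $\KL{\pi}{\pb}$ in terms of the number $s$ of tokens per call. They show that the sampler covers the target $\pi$, but they allow almost all of its samples to be invalid. We prove guarantees in the opposite direction. For every $s$ we give a factorized sampler which, for every distribution $\pi$ on $\sX^N$, makes $\bigO(N/s+\log^2(N|\sX|))$ calls on average to the exact denoiser and satisfies $\pb(\bx)\le|\sX|^{\bigO(s)}\pi(\bx)$ for all $\bx$. Thus every sample is valid, and polylogarithmically many calls make the reverse relative entropy per token vanish. The denoiser must accept soft evidence, as it does in Gaussian diffusion on one-hot tokens. With hard masks, any algorithm needs $\Omega(N/\log N)$ calls. The same argument bounds the reverse relative entropy of a $K$-step Gaussian diffusion sampler by $d/K$, up to logarithms, for every distribution on $\R^d$ with finite variance.
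\end{abstract}

\section{Set-up, background and objectives}

Let $\pi$ be a probability distribution on $\sX^N$, where $\sX$ is a finite vocabulary with at least two tokens. A \emph{denoiser} receives partial information about a sample from $\pi$ and returns the $N$ one-token marginals of its conditional law. Generating one token per call produces an exact sample after $N$ calls. Masked diffusion models (MDMs) \cite{austin,sahoo,shi} reduce the number $K$ of calls by drawing about $s=N/K$ tokens independently after each one. We write $\pb$ for the law of the output of a sampler.

Lavenant and Zanella \cite[Proposition 2 and Theorem 7]{LZ} showed that the price of this factorized approximation does not grow with the length. If the denoiser is exact and positions are unmasked in random order, at most $s$ at a time, then for every $\pi$
\begin{equation}\label{eq:forward}
\KL{\pi}{\pb}\le (s-1)\log|\sX| .
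\end{equation}

\paragraph{The two directions of the error}
The divergence in \eqref{eq:forward} is an average over the data, and it says little about what the sampler produces. Consider a procedure that samples sequentially with probability $1/s$, and otherwise returns an arbitrary string. It makes $N/s$ calls on average and has $\KL{\pi}{\pb}\le\log s$, although most of its outputs are worthless.

The quality of the samples is measured by the reverse divergence
\begin{equation*}
\KL{\pb}{\pi}=\E_{\pb}[-\log\pi(\bx)]-H(\pb),
\end{equation*}
where $H$ is the entropy. The first term is the logarithm of the generative perplexity of the sequence, with $\pi$ as the judge, and the second rewards diversity. This divergence is infinite if the sampler can output an \emph{invalid} string, that is, one with $\pi(\bx)=0$.

The proof of \eqref{eq:forward} cannot simply be reversed. It rests on the monotonicity of the information profile, which is an average over contexts drawn from $\pi$. The reverse error depends on contexts drawn by the sampler, and once $s$ is large the two laws can be nearly singular.

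\paragraph{Hard and soft conditioning}
Given weights $v=(v_1,\dots,v_N)$ with $v_j:\sX\to[0,\infty)$, write
\begin{equation*}
v(\bu)=\prod_{j=1}^N v_j(u_j),\qquad Z(v)=\sum_{\bu\in\sX^N}\pi(\bu)v(\bu),\qquad \pi^v(\bu)=\frac{\pi(\bu)v(\bu)}{Z(v)},
\end{equation*}
provided $Z(v)>0$. The \emph{soft denoiser} maps $v$ to the list $q(v)=(q_1(v),\dots,q_N(v))$ of marginals of $\pi^v$. The \emph{hard denoiser} of an MDM is its restriction to weights for which each $v_j$ is constant (a mask) or the indicator of one token.

The soft denoiser is the function learned by a Gaussian diffusion on one-hot tokens; see e.g.\ \cite{dieleman} for Gaussian diffusions on token embeddings. Indeed, suppose that $\bu\sim\pi$ and $y_j=t\,e_{u_j}+\sqrt t\,\xi_j$, with independent standard Gaussian vectors $\xi_j\in\R^{\sX}$. Then the law of $\bu$ given $y$ is $\pi^v$ with $v_j=\exp(y_j)$.

\paragraph{Objective and contributions}
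\emph{We ask whether a factorized sampler can be guaranteed to produce good samples with $K\ll N$ calls, without any assumption on $\pi$.}

With the hard denoiser it cannot: for some targets the reverse error stays of order $N$ until $K$ is of order $N/\log N$ (Proposition~\ref{prop:hard}). Our main result is that with the soft denoiser it can. We construct a sampler such that, for every $\pi$ and every $s\in[1,N]$,
\begin{equation*}
\KL{\pb}{\pi}\le s(1+\log|\sX|)+\log2,\qquad \E[K]\le \frac{10N}{s}+\bigO\big(\log^2(N|\sX|)\big)
\end{equation*}
(Theorem~\ref{thm:kl}). As in \eqref{eq:forward}, the error depends on $s$ and not on $N$. At a constant factor in cost, the bound becomes pointwise: $\pb(\bx)\le|\sX|^{60s}\pi(\bx)$ for all $\bx$ (Theorem~\ref{thm:pointwise}). We also treat inexact denoisers (Theorem~\ref{thm:learned}) and distributions on $\R^d$ (Theorem~\ref{thm:gauss}).

All the upper bounds come from one mechanism. The sampler feeds its current prediction back to the denoiser as weak evidence, and calls the denoiser at memoryless random times. The loss caused by an outdated prediction is then repaid, on average, by the gain from updating it. No control on how fast the denoiser varies is needed.

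\paragraph{Related work}
Forward bounds related to \eqref{eq:forward} appear in \cite{LiCai,CCL,DHW,Wainwright,SZ} for masked diffusions, in \cite{ChenWang} for uniform and Gaussian diffusions on tokens, and in \cite{Benton} on $\R^d$. Feng et al.\ \cite{Feng} study the perplexity of few-step MDMs on $n$-gram languages. Zhang et al.\ \cite{Zhang} argue for the reverse divergence, show that factorized decoding can make it arbitrarily large, and show that removing it by accept--reject steps has exponential cost. We know of no earlier distribution-free bound that makes it $o(N)$ with polylogarithmically many calls.

Accuracy in total variation is a different goal. With approximate denoisers it requires polynomially many calls, even for Gaussian diffusions \cite{XunPrice}; see also \cite{Settling}. For that goal, Chen and Wang \cite{ChenWang} separate Gaussian and uniform diffusions (about $\sqrt N$ calls) from masked ones (about $N$ calls) on random empirical measures. For the reverse error our separation is exponential, and the upper bound covers all targets.

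Several ingredients are borrowed. The use of memoryless schedules follows \cite[Proposition 9]{LZ}, and Poisson clocks simplify other discretizations in \cite{Even,KN}. Reweighting a measure by martingales is the idea behind localization schemes \cite{Eldan,ChenEldan}. Feeding predictions back to the network is known in practice as self-conditioning or soft masking \cite{AnalogBits,Hersche}; there the feedback is learned, while here it is an explicit reweighting.

\section{A worst-case bound for hard masks}

We first show that no choice of planner, corrector or remasking rule gives a reverse bound with the hard denoiser. The proof hides a code of unknown dimension, as in the lower bounds of \cite{AGR,CCL,ChenWang}. We include it to have a version for exact denoisers and targets of full support. We write $\dH$ for the Hamming distance.

\begin{proposition}\label{prop:hard}
Let $\sX=\{0,1\}$ and $N\ge32$. Consider a randomized algorithm that accesses its target only through the exact hard denoiser, and makes at most $N/(16\log_2N)$ calls on average on every target of full support. Then there is a target $\pi$ of full support such that, for any random string $\bu$ coupled with the output $\bx$,
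\begin{equation*}
\KL{\Law(\bu)}{\pi}+\E[\dH(\bx,\bu)]\ge N/80 .
\end{equation*}
In particular $\KL{\pb}{\pi}\ge N/80$.
\end{proposition}

\begin{proof}
Draw $r$ uniformly from $\{1,\dots,\lfloor N/2\rfloor\}$, and then $G\in\mathbb F_2^{N\times r}$ and $b\in\mathbb F_2^N$ uniformly and independently. Let $\mu$ be the uniform law on $C=b+G\,\mathbb F_2^r$, and set $\pi=(1-e^{-N})\mu+e^{-N}\mathrm{Unif}(\sX^N)$.

Fix a query that reveals $m$ positions. All masked marginals equal $1/2$ in each of two cases. The first is that no point of $C$ agrees with the query; given $r$, this fails with probability at most $2^{r-m}$. The second is that no masked row of $G$ lies in the span of the revealed rows; this fails with probability at most $N2^{m-r}$. Hence the answer differs from $(1/2,\dots,1/2)$ with probability at most
\begin{equation*}
\frac1{\lfloor N/2\rfloor}\sum_r\min\{1,2^{r-m},N2^{m-r}\}\le\frac{\log_2N+4}{\lfloor N/2\rfloor}\le\frac{4\log_2N}{N}.
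\end{equation*}
Run the algorithm on the uniform target. Its queries and its output $\mathbf y$ are independent of $(r,G,b)$. By a union bound, the run on $\pi$ with the same internal randomness is identical with probability at least $3/4$. By Hoeffding's inequality, $\Pr(\dH(\mathbf y,C)\le N/20)\le2^{N/2}e^{-0.405N}\le1/4$. So for some fixed $(r,G,b)$ we have $\Pr(\dH(\bx,C)>N/20)\ge1/2$.

If $\Pr(\bu\notin C)\le1/4$, it follows that $\E[\dH(\bx,\bu)]\ge N/80$. Otherwise, since $\pi(C^c)\le e^{-N}$, data processing gives $\KL{\Law(\bu)}{\pi}\ge N/4-\log2\ge N/80$.
\end{proof}

\section{The sampler and its error decomposition}

\subsection{Soft unmasking with self-conditioning}

For each position $j$ the sampler stores a weight $w_j$, which is the evidence generated so far, and a probability vector $c_j$, which is its current prediction. For a probability vector $c$ and a token $a$ with $c(a)>0$, let
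\begin{equation*}
L^c_a(b)=\frac12+\frac{\mathbf 1\{b=a\}}{2c(a)},\qquad\text{so that}\qquad c\,L^c_a=\frac{c+\delta_a}2 .
\end{equation*}
Products and powers of weights are taken entrywise. Unmasking would replace $c$ by $\delta_a$, whereas multiplication by $L_a^c$ moves it halfway there. Given $s\in[1,N]$, set
\begin{equation}\label{eq:parameters}
\beta_t=\frac sN\,e^{t/10},\qquad A_t=\log|\sX|+\frac t5,\qquad \alpha_t=\frac1{\beta_t}+2+A_t .
\end{equation}
Let $\hat q$ be the available model of the soft denoiser.

\begin{algorithm}[H]
\caption{Soft unmasking with self-conditioning}\label{alg:main}
\begin{algorithmic}
\State Set $w\gets\mathbf 1$ and $c\gets\hat q(\mathbf 1)$.
\State Start independent Poisson clocks: one of rate $1$ per position, and a refresh clock of rate $\alpha_t$.
\State \textbf{When clock $j$ rings:} draw $a\sim c_j$ and multiply both $w_j$ and $c_j$ by $L_a^{c_j}$. \hfill\emph{(Vote)}
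\State \textbf{When the refresh clock rings:} set $c\gets\hat q(w\,c^{\beta_t})$. \hfill\emph{(Refresh)}
\State \textbf{At $t=1,2,\dots$:} compute $p=\hat q(w\,c^{\beta_t})$ and $x_j\in\arg\max p_j$ for all $j$. \hfill\emph{(Test)}
\State \qquad If $\sum_j(1-p_j(x_j))\le1/2$, stop and \textbf{return} $\bx$.
\end{algorithmic}
\end{algorithm}

Votes do not call the denoiser. Between two calls the positions evolve independently, so the sampler is factorized in the same sense as an MDM. The factor $c^{\beta_t}$ is the self-conditioning. Tests do not change the state, so for the analysis we let the process $(w_t,c_t)$ run for all $t\ge0$, with right-continuous paths.

We assume that, on positive weights, each $\hat q_j$ is continuous and has a fixed support $\sX_j$ containing the support of the $j$-th marginal of $\pi$. Tokens outside $\sX_j$ are discarded at position $j$, so $w_j$ and $c_j$ stay positive. This holds for the exact denoiser and for continuous models with a softmax output.

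\subsection{Reduction to a potential}

Write $v_t=w_t\,c_t^{\beta_t}$ and define the potential
\begin{equation*}
\Gamma_t=\log Z(v_t).
\end{equation*}
Since $\sum_ac(a)L_a^c(b)=1$ for every $b$ with $c(b)>0$, the process $w_t(\bu)$ is a non-negative local martingale for each $\bu$ in the support of $\pi$. It is therefore a supermartingale, and so is $Z(w_t)$. In particular, for every almost surely finite stopping time $\tau$,
\begin{equation}\label{eq:super}
\E[w_\tau(\bu)]\le1,\qquad \E[Z(w_\tau)]\le1 .
\end{equation}

\begin{lemma}\label{lem:change}
Let $\tau$ be an almost surely finite stopping time. Given the history up to $\tau$, draw $\bu$ from a distribution $\rho\ll\pi$ determined by that history. Then
\begin{equation}\label{eq:change}
\KL{\Law(\bu)}{\pi}\le\E\left[\log\frac{\rho(\bu)}{\pi(\bu)w_\tau(\bu)}\right].
\end{equation}
For $\rho=\pi^{v_\tau}$ this gives
\begin{equation}\label{eq:change2}
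\KL{\Law(\bu)}{\pi}+\E\Big[\beta_\tau\sum_j\log\frac1{c_{\tau,j}(u_j)}\Big]\le-\E[\Gamma_\tau].
\end{equation}
\end{lemma}

\begin{proof}
Let $p=\Law(\bu)$. By Jensen's inequality and \eqref{eq:super},
\begin{equation*}
\E\left[\log\frac{p(\bu)w_\tau(\bu)}{\rho(\bu)}\right]\le\log\sum_{\bu'}p(\bu')\,\E[w_\tau(\bu')]\le0,
\end{equation*}
which is \eqref{eq:change}. For $\rho=\pi^{v_\tau}$ the ratio in \eqref{eq:change} equals $e^{-\Gamma_\tau}\prod_jc_{\tau,j}(u_j)^{\beta_\tau}$.
\end{proof}

A lower bound on $\E[\Gamma_\tau]$ thus controls both the reverse error and the uncertainty that remains at time $\tau$.

\subsection{The potential does not decrease much}

Let $t_0=0$ be the time of the initial call and $t_1<t_2<\cdots$ the refresh times. Let $v^{(k)}$ be the input of the call at time $t_k$. The learning error up to time $\tau$ is
\begin{equation*}
\El(\tau)=\E[\mathcal L_\tau],\qquad \mathcal L_t=\sum_{k:\,t_k\le t}\beta_{t_k}\sum_{j=1}^N\KL{q_j(v^{(k)})}{\hat q_j(v^{(k)})}.
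\end{equation*}
This is a weighted excess cross-entropy along the trajectory of the sampler. It vanishes when $\hat q=q$.

\begin{proposition}\label{prop:potential}
For every $\pi$ and every almost surely finite stopping time $\tau$,
\begin{equation*}
-\E[\Gamma_\tau]\le s(1+\log|\sX|)+\El(\tau).
\end{equation*}
\end{proposition}

The proof uses the following inequality for a single position, which is proved in the appendix. We write $H(q,c)=-\sum_aq(a)\log c(a)$ for the cross-entropy.

\begin{lemma}\label{lem:vote}
Let $c$ and $q$ be probability vectors on a set of at most $|\sX|$ tokens, with $c$ positive. For all $\beta,A\ge0$,
\begin{equation*}
\sum_ac(a)\log\sum_bq(b)L_a^c(b)^{1+\beta}\ge\frac\beta{10}H(q,c)-\big(1+\beta(2+A)\big)\KL qc-\frac\beta{10}|\sX|e^{-A}.
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:potential}]
We compute the drift of $\Gamma_t+\mathcal L_t$ at time $t$ in state $(w,c)$. Write $v=wc^{\beta_t}$ and $q_j=q_j(v)$. These are the exact marginals at the current state, which the sampler does not know. There are three contributions.

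\emph{Growth of $\beta_t$.} Between jumps, $\frac{\rmd}{\rmd t}\Gamma_t=-\frac{\beta_t}{10}\sum_jH(q_j,c_j)$.

\emph{Votes.} A vote for $a$ at position $j$ occurs at rate $c_j(a)$ and multiplies $v_j$ by $(L_a^{c_j})^{1+\beta_t}$. It changes $\Gamma$ by $\log\sum_bq_j(b)L_a^{c_j}(b)^{1+\beta_t}$. We apply Lemma~\ref{lem:vote} with $A=A_t$. By \eqref{eq:parameters}, the votes contribute at least
\begin{equation*}
\frac{\beta_t}{10}\sum_jH(q_j,c_j)-\alpha_t\beta_t\sum_j\KL{q_j}{c_j}-\frac s{10}e^{-t/10}.
\end{equation*}

\emph{Refreshes.} A refresh replaces $c_j$ by $\hat q_j=\hat q_j(v)$ for all $j$. By Jensen's inequality it changes $\Gamma$ by
\begin{equation*}
\log\E_{\pi^v}\Big[\prod_j\Big(\frac{\hat q_j(u_j)}{c_j(u_j)}\Big)^{\beta_t}\Big]\ge\beta_t\sum_j\big(\KL{q_j}{c_j}-\KL{q_j}{\hat q_j}\big).
\end{equation*}
The negative term is cancelled by the jump of $\mathcal L$. Refreshes occur at rate $\alpha_t$, so they contribute at least $\alpha_t\beta_t\sum_j\KL{q_j}{c_j}$.

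In the sum of the three contributions, every term involving $q$ cancels. The drift is therefore at least $-\frac s{10}e^{-t/10}$, whose integral over $[0,\infty)$ is $-s$. At time zero, Jensen's inequality gives
\begin{equation*}
\Gamma_0+\mathcal L_0\ge-\beta_0\sum_jH(q_j(\mathbf 1))\ge-s\log|\sX| .
\end{equation*}

It remains to take expectations. Let $\sigma_n$ be the minimum of $\tau$, $n$, and the time of the $n$-th ring among all clocks. By induction on the number of rings, up to time $\sigma_n$ the entries of $w$ and $c$ stay in a deterministic compact subset of $(0,\infty)$. Dynkin's formula thus applies and gives $\E[\Gamma_{\sigma_n}]\ge-s(1+\log|\sX|)-\El(\tau)$.

Since $c\le1$ we have $\Gamma_t\le\log Z(w_t)$. The maximal inequality for non-negative supermartingales gives $\Pr(\sup_t\Gamma_t>y)\le e^{-y}$, so $\Gamma$ has an integrable upper bound. Almost surely $\sigma_n=\tau$ for large $n$, and Fatou's lemma yields $\E[\Gamma_\tau]\ge\limsup_n\E[\Gamma_{\sigma_n}]$.
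\end{proof}

The memoryless clock is what allows the cancellation. It puts the loss from the votes and the gain from the next refresh at the same state, and hence at the same unknown $q$.

\section{Resulting reverse bounds}

Throughout this section $s\in[1,N]$, the constants in $\bigO(\cdot)$ are universal, and
\begin{equation*}
B=s(1+\log|\sX|)+\log2 .
\end{equation*}

\subsection{Relative entropy}

\begin{theorem}\label{thm:kl}
For every $\pi$, Algorithm~\ref{alg:main} with the exact soft denoiser stops almost surely and satisfies
\begin{equation*}
\KL{\pb}{\pi}\le B,\qquad \E[K]\le\frac{10N}s+\bigO\big(\log^2(N|\sX|)\big).
\end{equation*}
In particular its output is valid with probability one.
\end{theorem}

\begin{proof}
Let $\tau$ be the time of the first successful test. Inequality \eqref{eq:change2} and Proposition~\ref{prop:potential}, applied at a deterministic time $n$, give
\begin{equation*}
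\E\Big[\sum_jH(q_j(v_n),c_{n,j})\Big]\le\frac{s(1+\log|\sX|)}{\beta_n}=N(1+\log|\sX|)e^{-n/10}.
\end{equation*}
Moreover $1-\max q\le-\log\max q\le H(q)\le H(q,c)$. By Markov's inequality, the test at time $n$ fails with probability at most $2N(1+\log|\sX|)e^{-n/10}$. Hence, for all $t\ge0$,
\begin{equation*}
\Pr(\tau>t)\le e^{-(t-t_*)/10},\qquad t_*=1+10\log\big(2N(1+\log|\sX|)\big).
\end{equation*}
So $\tau$ is finite, with $\E[\tau]=\bigO(t_*)$ and $\E[\tau^2]=\bigO(t_*^2)$. Counting the initial call, the tests and the refreshes,
\begin{equation*}
\E[K]=1+\E[\tau]+\E\int_0^\tau\alpha_t\,\rmd t\le1+\frac{10N}s+(3+\log|\sX|)\E[\tau]+\frac{\E[\tau^2]}{10},
\end{equation*}
which proves the bound on the cost.

When the test succeeds, a union bound over positions gives $\pi^{v_\tau}(\bx)\ge1/2$. Therefore $\pi(\bx)w_\tau(\bx)\ge\pi(\bx)v_\tau(\bx)\ge e^{\Gamma_\tau}/2$, and Proposition~\ref{prop:potential} gives
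\begin{equation}\label{eq:ell}
\E[\ell]\le B,\qquad\text{where }\ \ell=-\log\big(\pi(\bx)w_\tau(\bx)\big).
\end{equation}
Finally, \eqref{eq:change} with $\rho=\delta_{\bx}$ reads $\KL{\pb}{\pi}\le\E[\ell]$.
\end{proof}

For example, take $|\sX|=2$ and $s=N/\log^2N$. Then $\bigO(\log^2N)$ calls give a reverse error of $\bigO(1/\log^2N)$ per token on every target. By Proposition~\ref{prop:hard}, hard masks need $\Omega(N/\log N)$ calls to go below $1/80$ per token.

\subsection{A pointwise bound}

A bound on relative entropy allows rare runs to be very bad. These runs can be detected and discarded, which gives a guarantee for each individual string.

\begin{theorem}\label{thm:pointwise}
There is a sampler which, for every $\pi$, makes at most $24N/s+\bigO(\log^2(N|\sX|))$ calls on average to the exact soft denoiser and satisfies
\begin{equation*}
\pb(\bx)\le|\sX|^{60s}\,\pi(\bx)\qquad\text{for all }\bx\in\sX^N .
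\end{equation*}
\end{theorem}

The sampler knows $w_\tau(\bx)$, so to bound $\ell$ it only needs an upper bound on $-\log\pi(\bx)$. The next lemma provides one by thermodynamic integration \cite{GelmanMeng}. Its proof is in the appendix.

\begin{lemma}\label{lem:certificate}
For every valid $\bx$ one can compute, using the exact soft denoiser, a number $\hat R(\bx)\ge-\log\pi(\bx)$ with the following property. If $\bx$ is random and $\KL{\Law(\bx)}{\pi}\le B$, then $\E[\hat R(\bx)+\log\pi(\bx)]\le6B$, and the expected number of calls is at most $2N/s+\bigO(\log(N|\sX|))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pointwise}]
A trial runs Algorithm~\ref{alg:main} and computes $\hat\ell=\hat R(\bx)-\log w_\tau(\bx)$, which is at least $\ell$. The trial is accepted if $\hat\ell\le16B$. We repeat independent trials and return the first accepted string.

By \eqref{eq:super}, $\E[e^{-\ell}]\le\E[Z(w_\tau)]\le1$, so the negative part of $\ell$ has mean at most $1$. By \eqref{eq:ell} and Lemma~\ref{lem:certificate}, the positive part of $\hat\ell$ has mean at most $7B+1\le8B$. Each trial is thus accepted with probability at least $1/2$, and Wald's identity gives the bound on the cost.

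Fix a valid string $\bu$. If a trial is accepted with output $\bu$, then $w_\tau(\bu)\ge e^{-16B}/\pi(\bu)$. By \eqref{eq:super} and Markov's inequality, this has probability at most $e^{16B}\pi(\bu)$. Hence $\pb(\bu)\le2e^{16B}\pi(\bu)$. Since $s\ge1$ and $|\sX|\ge2$, we have $B\le3.5\,s\log|\sX|$, and so $2e^{16B}\le|\sX|^{60s}$.
\end{proof}

Thus any defect that has probability $\varepsilon$ under $\pi$ has probability at most $|\sX|^{60s}\varepsilon$ under the sampler. If $\pi$ is uniform on a set $C$, the output lies in $C$ and has min-entropy at least $\log|C|-60s\log|\sX|$.

Coverage can be added by the device of the introduction. Sampling sequentially with probability $1/s$ costs $N/s$ more calls on average, and gives the two-sided bound $\pi(\bx)/s\le\pb(\bx)\le|\sX|^{60s}\pi(\bx)$.

\subsection{The case of an inexact denoiser}

An inexact denoiser cannot guarantee validity. It still gives an output that is close to a good sample, in the sense ruled out for hard masks by Proposition~\ref{prop:hard}. Here the cost depends on $N$ only through $N/s$.

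\begin{theorem}\label{thm:learned}
Run Algorithm~\ref{alg:main} without tests up to time $T=10\log(N/s)$, and draw $x_j\sim c_{T,j}$ independently. For every $\pi$, the output can be coupled with a valid string $\bu$ so that
\begin{equation*}
\KL{\Law(\bu)}{\pi}+\E[\dH(\bx,\bu)]\le s(1+\log|\sX|)+\El(T).
\end{equation*}
The expected number of calls is at most $1+10N/s+(2+\log|\sX|)T+T^2/10$.
\end{theorem}

\begin{proof}
Given the history, draw $\bu\sim\pi^{v_T}$ independently of $\bx$. Given also $\bu$, the probability that $x_j\ne u_j$ is $1-c_{T,j}(u_j)\le-\log c_{T,j}(u_j)$. As $\beta_T=1$, the bound follows from \eqref{eq:change2} and Proposition~\ref{prop:potential}. The expected number of calls is $1+\int_0^T\alpha_t\,\rmd t$.
\end{proof}

If every call has excess cross-entropy at most $\varepsilon$ per token, then $\El(T)\le\varepsilon N(\beta_0+\int_0^T\alpha_t\beta_t\,\rmd t)$, which is $\bigO(\varepsilon N\log(N|\sX|/s))$. The errors of successive calls thus accumulate only by a logarithmic factor.

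\section{The Gaussian case}

Now let $\pi$ be a distribution on $\R^d$ with total variance $V=\operatorname{tr}\mathrm{Cov}(\pi)\in(0,\infty)$. We aim at the smoothed target $\pi_\sigma=\pi*\mathcal N(0,\sigma^2I)$. The usual denoiser is
\begin{equation*}
m(y,t)=\frac{\int u\,e^{\langle y,u\rangle-t|u|^2/2}\,\pi(\rmd u)}{\int e^{\langle y,u\rangle-t|u|^2/2}\,\pi(\rmd u)},
\end{equation*}
the mean of $u\sim\pi$ given $tu+\sqrt t\,\xi=y$ with $\xi$ standard Gaussian. In this setting self-conditioning needs no new model. It amounts to evaluating $m$ slightly ahead of the current state.

Fix $\beta>0$, and set $T=\sigma^{-2}$ and $\lambda_t=t+d/V$. Start from $Y_0=0$ and $c_0=m(0,0)$. Between refreshes let
\begin{equation}\label{eq:sde}
\rmd Y_t=c_t\,\rmd t+\rmd W_t,\qquad \rmd c_t=\lambda_t^{-1}\rmd W_t,
\end{equation}
where $W$ is a standard Brownian motion. At the rings of an independent Poisson clock of rate $(1+1/\beta)/\lambda_t$, set
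\begin{equation}\label{eq:lookahead}
c\gets m\big(Y_t+\beta\lambda_t\,c,\ t+\beta\lambda_t\big).
\end{equation}
The output is $Y_T/T$. The dynamics \eqref{eq:sde} can be simulated exactly, because $c$ has independent Gaussian increments and $\lambda_tc_t-Y_t$ is constant between refreshes.

\begin{theorem}\label{thm:gauss}
Let $\Lambda=\log(1+V/(d\sigma^2))$. The sampler \eqref{eq:sde}--\eqref{eq:lookahead} satisfies
\begin{equation*}
\KL{\pb}{\pi_\sigma}\le\frac{\beta d}2(1+\Lambda),\qquad \E[K]=1+\Big(1+\frac1\beta\Big)\Lambda .
\end{equation*}
In particular $\KL{\pb}{\pi_\sigma}\le d\,\Lambda(1+\Lambda)/\E[K]$ whenever $\E[K]\ge2(1+\Lambda)$.
\end{theorem}

This is the rate that \cite{Benton} obtain in the forward direction. The theorem assumes no smoothness, and $K$ need not grow with $d$.

\begin{proof}
The formula for $\E[K]$ follows by integrating the rate of the clock, and the last claim follows by solving it for $\beta$. To bound the error, define
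\begin{equation*}
M_t(u)=\exp\Big(\int_0^t\langle u-c_r,\rmd W_r\rangle-\frac12\int_0^t|u-c_r|^2\,\rmd r\Big),\qquad
\Gamma_t=\log\int M_t(u)\,e^{-\beta\lambda_t|u-c_t|^2/2}\,\pi(\rmd u).
\end{equation*}
Let $S_t=\int M_t(u)\,\pi(\rmd u)$. This is a non-negative supermartingale with $S_0=1$, and $\Gamma_t\le\log S_t$.

Apply Girsanov's theorem up to the first time $|c_t|\ge n$, and let $n\to\infty$. This gives $\E[M_T(u)f(Y_T)]\le\E[f(Tu+W_T)]$ for all measurable $f\ge0$. So if $P$ denotes the law of the sampler, the image of the measure $S_T\cdot P$ under $Y_T/T$ is dominated by $\pi_\sigma$. By data processing,
\begin{equation}\label{eq:gauss_change}
\KL{\pb}{\pi_\sigma}\le-\E[\log S_T]\le-\E[\Gamma_T].
\end{equation}

Let $\varphi_t(u)$ be the logarithm of the integrand in $\Gamma_t$, and let $\mu_t\propto e^{\varphi_t}\pi$. Up to a factor that does not depend on $u$, $M_t(u)$ equals $e^{\langle Y_t,u\rangle-t|u|^2/2}$. Thus the mean $m_t$ of $\mu_t$ is the right-hand side of \eqref{eq:lookahead}. Let $V_t$ be the total variance of $\mu_t$. Between refreshes, It\^o's formula gives
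\begin{equation*}
\rmd\varphi_t(u)=(1+\beta)\langle u-c_t,\rmd W_t\rangle-\frac{1+\beta}2|u-c_t|^2\,\rmd t-\frac{\beta d}{2\lambda_t}\,\rmd t .
\end{equation*}
The Gaussian factor in $\Gamma_t$ justifies differentiation under the integral. So the drift of $\Gamma_t$ between refreshes is
\begin{equation*}
-\frac{1+\beta}2\big(|m_t-c_t|^2+V_t\big)-\frac{\beta d}{2\lambda_t}+\frac{(1+\beta)^2}2V_t\ \ge\ -\frac{1+\beta}2|m_t-c_t|^2-\frac{\beta d}{2\lambda_t}.
\end{equation*}
By Jensen's inequality, a refresh from the current state increases $\Gamma$ by at least
\begin{equation*}
\frac{\beta\lambda_t}2\,\E_{\mu_t}\big[|u-c_t|^2-|u-m_t|^2\big]=\frac{\beta\lambda_t}2|m_t-c_t|^2 .
\end{equation*}
Multiplied by the rate of the clock, this is $\frac{1+\beta}2|m_t-c_t|^2$. The total drift is therefore at least $-\beta d/(2\lambda_t)$, whose integral over $[0,T]$ is $-\beta d\Lambda/2$. Also $\Gamma_0\ge-\beta\lambda_0V/2=-\beta d/2$, again by Jensen's inequality.

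Stop the process when $|Y_t|+|c_t|\ge n$ or at the $n$-th refresh. Up to that time all coefficients and jumps are bounded, so we may take expectations. Since $\Gamma_t\le\log S_t$, we can let $n\to\infty$ as in the proof of Proposition~\ref{prop:potential}. This gives $\E[\Gamma_T]\ge-\beta d(1+\Lambda)/2$, and \eqref{eq:gauss_change} concludes.
\end{proof}

\section{Extensions and future work}

Several questions remain open. The targets in Proposition~\ref{prop:hard} have some exponentially small conditional probabilities. We do not know whether hard masks admit a dimension-free reverse bound when all conditionals are bounded below. Our proofs need the factor $c^{\beta_t}$, but we have not shown that the sampler fails without it. We have also not shown that the rate $N/K$ is optimal for the soft denoiser, and the constants are not optimized.

The bounds allow the weights of distant modes to be wrong by a factor $|\sX|^{\bigO(s)}$, so they do not give accuracy in total variation. Finally, $\El$ is measured on the inputs generated by the sampler, which differ from the inputs seen in standard training. Finding a training procedure that controls it is the main step towards using these guarantees with learned models.

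\appendix

\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:vote}: the effect of one vote}

Write $c_a=c(a)$, $q_a=q(a)$, $L_a=L_a^c$ and $\kappa=\KL qc$. Set
\begin{equation*}
h_a=\frac{c_aq_a}{c_a+q_a},\qquad \Delta=\sum_a\frac{(q_a-c_a)^2}{c_a+q_a},\qquad G=\sum_ah_a\log\frac1{c_a}.
\end{equation*}
We will use the identity $\sum_ah_a=\frac12-\frac\Delta4$ and the standard inequalities $\Delta\le2\sum_a(\sqrt{q_a}-\sqrt{c_a})^2\le2\kappa$.

\underline{1st step: separating the powers.}
Let $z_a=\sum_bq_bL_a(b)=(c_a+q_a)/(2c_a)$, and let $q^a=qL_a/z_a$, which is a probability vector. By Jensen's inequality, the left-hand side of the lemma is at least
\begin{equation*}
\sum_ac_a\log z_a+\beta I,\qquad\text{where }\ I=\sum_ac_a\sum_bq^a(b)\log L_a(b).
\end{equation*}
Since $\log z\ge1-1/z$,
\begin{equation}\label{eq:step1}
\sum_ac_a\log z_a\ge\sum_a(2h_a-c_a)=-\frac\Delta2\ge-\kappa .
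\end{equation}

\underline{2nd step: a lower bound on $I$.}
We have $\log L_a(b)=-\log2+\mathbf 1\{b=a\}\log(1+1/c_a)$ and $c_a\,q^a(a)=(1+c_a)h_a$. Hence
\begin{equation*}
I=-\log2+\sum_ah_a\,\psi(c_a),\qquad \psi(y)=(1+y)\log(1+1/y).
\end{equation*}
The function $y\log(1+1/y)$ is increasing, so for $y\in(0,1]$
\begin{equation*}
-y\psi'(y)=1-y\log(1+1/y)\ge1-\log2\ge0.3 .
\end{equation*}
Integrating from $y$ to $1$ gives $\psi(y)\ge2\log2+0.3\log(1/y)$. Therefore
\begin{equation}\label{eq:step2}
I\ge0.3\,G-\frac{\log2}2\Delta\ge0.3\,G-\kappa .
\end{equation}

\underline{3rd step: comparing $G$ with the cross-entropy.}
Let $k_a=q_a\log(q_a/c_a)-q_a+c_a$, so that $k_a\ge0$ and $\sum_ak_a=\kappa$. If $q_a\le2c_a$, then $q_a\le3h_a$.

Suppose instead that $r=q_a/c_a>2$. Then $k_a=q_a(\log r-1+1/r)\ge q_a(\log2-\frac12)\ge q_a/6$, and so $q_a\log r\le k_a+q_a\le7k_a$. Using $y\log(1/y)\le Ay+e^{-A}$, we get
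\begin{equation*}
q_a\log\frac1{c_a}=q_a\log r+q_a\log\frac1{q_a}\le(7+6A)k_a+e^{-A}.
\end{equation*}
Summing over both kinds of tokens gives $H(q,c)\le3G+(7+6A)\kappa+|\sX|e^{-A}$. Together with \eqref{eq:step2}, this yields
\begin{equation*}
I\ge\frac{H(q,c)}{10}-(1.7+0.6A)\kappa-\frac{|\sX|e^{-A}}{10}.
\end{equation*}
Multiplying by $\beta$ and adding \eqref{eq:step1} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:certificate}: bounding the likelihood}

For $\theta\ge0$ let $\pi_\theta(\bu)\propto\pi(\bu)e^{-\theta\dH(\bu,\bx)}$, and define
\begin{equation*}
D(\theta)=\E_{\pi_\theta}[\dH(\bu,\bx)],\qquad R(\theta)=-\log\pi_\theta(\bx).
\end{equation*}
One call to the soft denoiser gives $D(\theta)$. The function $D$ is non-increasing and at most $N$. Also $R'=-D$ and $R(\theta)\to0$ as $\theta\to\infty$, so $R(\theta)=\int_\theta^\infty D$. The quantity to bound is $R(0)=-\log\pi(\bx)$.

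\underline{1st step: the estimator.}
Let $\theta_0=4\log|\sX|$, $J_0=[0,\theta_0]$, and $J_i=[2^{i-1}\theta_0,2^i\theta_0]$ for $i\ge1$. Divide $J_i$ into $n_i=\lceil2^{-i}N/s\rceil$ equal parts. Let $i_*$ be the first $i\ge0$ with $D(2^i\theta_0)\le1/2$. Define $\hat R(\bx)$ as $\log2$ plus the left Riemann sums of $D$ over $J_0,\dots,J_{i_*}$.

Left sums overestimate the integral. Moreover $\pi_\theta(\bx)\ge1-D(\theta)$, so $R(2^{i_*}\theta_0)\le\log2$. Hence $\hat R(\bx)\ge R(0)$.

\underline{2nd step: a tail bound.}
If $\bx$ were drawn from $\pi$, then $e^{R(\theta)}$ would have mean at most
\begin{equation*}
\sum_{\bu}\pi(\bu)\sum_{\bx}e^{-\theta\dH(\bu,\bx)}=\big(1+(|\sX|-1)e^{-\theta}\big)^N .
\end{equation*}
Since $\KL{\Law(\bx)}{\pi}\le B$, the inequality $\E_p[f]\le\KL p\pi+\log\E_\pi[e^f]$ gives
\begin{equation}\label{eq:tail}
\E[R(\theta)]\le B+N|\sX|e^{-\theta},\qquad \E[R(0)]\le B+N\log|\sX| .
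\end{equation}

\underline{3rd step: the error.}
The error of the left sum on $J_i$ is at most the mesh times the value of $D$ at the left end of $J_i$. On $J_0$ it is at most $s\theta_0$. For $i\ge1$ set $\omega_i=\min\{1,2^is/N\}$ and $R_i=R(2^{i-2}\theta_0)$, and let $\omega_0=0$. As $1/n_i\le\omega_i$ and $D$ is non-increasing, the error on $J_i$ is at most
\begin{equation*}
\omega_i\,2^{i-1}\theta_0\,D(2^{i-1}\theta_0)\le2\omega_i(R_i-R_{i+1}).
\end{equation*}
Summing by parts and using \eqref{eq:tail},
\begin{equation*}
\E\sum_{i\ge1}\omega_i(R_i-R_{i+1})=\sum_{i\ge1}(\omega_i-\omega_{i-1})\E[R_i]\le B+s\sum_{i\ge1}2^i|\sX|^{1-2^i}\le B+2s .
\end{equation*}
Therefore $\E[\hat R(\bx)-R(0)]\le\log2+4s\log|\sX|+2B+4s\le6B$.

\underline{4th step: the cost.}
The number of calls is at most $1+\sum_{i\le i_*}n_i\le2N/s+i_*+2$. If $i_*\ge1$, then $D>1/2$ on $[0,2^{i_*-1}\theta_0]$, so $R(0)\ge2^{i_*-2}\theta_0\ge2^{i_*-1}$. Thus $i_*\le\log_2(1+2R(0))$ in all cases. By Jensen's inequality and \eqref{eq:tail}, $\E[i_*]=\bigO(\log(N|\sX|))$. \qed

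\end{document}
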